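# Sharp Dimension Thresholds for the Entrainment of Weakly Contractive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contracting system driven by a periodic input has a solution with the period of the input. We determine what remains of this property when contraction is weakened to non-expansiveness in a Riemannian metric. We assume that one solution is bounded, and that the metric is smooth in the state, uniformly bounded below, and dependent on time only through the forcing. Under periodic forcing a subharmonic solution always exists, and a solution with the period of the forcing exists if the state dimension satisfies $n\le 4$. The last conclusion fails for every $n\ge5$. To show this we construct a diffeomorphism of $\mathbb R^5$ of order $30$ without fixed points; five is the least dimension in which a diffeomorphism of finite order can lack fixed points. Under almost periodic forcing an almost periodic solution exists if $n\le7$. For every $n\ge8$ we give a dissipative system, incrementally stable in the Euclidean norm and driven by an arbitrarily small two-frequency input, that has no almost periodic solution. This disproves a conjecture of Bronshtein.

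**Keywords:** incremental stability, contractivity, entrainment, transformation groups

## I. Introduction

A basic question about a forced system
$$\dot x=g(t,x),\qquad x\in\mathbb R^n, \tag{1}$$
is whether some solution reproduces the recurrence of the forcing. For contracting systems the answer is yes: a periodic input produces a solution of the same period, and this solution attracts all others [2], [3]. See [4] for recent results on almost periodic inputs.

Systems with conserved quantities or nonunique minimizers cannot contract, but they are often *weakly* contractive, and hence incrementally stable. For autonomous systems this class has been studied for norms in [5], [6], and for state-dependent metrics in [7] and by Oliveira, de Oliveira, Sznaier and Sontag [1]. If a periodic system is non-expansive in a norm and has a bounded solution, then the convexity argument of [5] and Brouwer's theorem give a solution with the forcing period, in every dimension. Balls of a Riemannian metric need not be convex, so this argument is unavailable for the metrics considered in [1]. This leads to our question: *when does a forced, weakly contractive system with a bounded solution have a solution that is as recurrent as the forcing?*

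Both the periodic and the almost periodic version have a long history. Massera [8] showed that a forward complete periodic system in dimension $n\le2$ with a bounded solution has a solution with the forcing period. Bronshtein [9, Ch. IV] conjectured that an almost periodic system which is uniformly stable and dissipative in forward time has an almost periodic solution. The conjecture is discussed in [10], where it is proved for monotone systems. For $n\le3$ it follows from work of Zhikov [11, Ch. 7].

Both versions lead to fixed point problems for compact groups. Smith proved that transformations of $\mathbb R^n$ of finite order have fixed points if $n\le4$, and also if $n\le6$ when the transformation is smooth and its order is a product of two primes; see [13]. Following Conner and Floyd [14], fixed-point-free examples were found for $n\ge8$ [15] and then for $n=7$ [16]. We know of no earlier example in dimension five or six.

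Our results concern systems that have a bounded solution and a smooth weak contraction metric bounded below (Assumption 1). They are as follows.

1. Under periodic forcing there is always a subharmonic solution. If $n\le4$, there is a solution with the period of the forcing (Theorem 1).
2. For any three distinct primes, $\mathbb R^5$ has a fixed-point-free diffeomorphism whose order is their product (Theorem 2). Consequently the bound $n\le4$ is sharp (Corollary 1).
3. Under almost periodic forcing there is an almost periodic solution if $n\le7$. Dissipativity is not needed (Theorem 3).
4. The bound $n\le7$ is sharp, even for dissipative systems with a time-invariant metric bounded above and below (Theorem 4). Hence Bronshtein's conjecture is false for all $n\ge8$. The example is a forced gradient flow of a convex objective, built on a group action due to Oliver [18].

## II. Preliminaries

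### A. Forced Systems

Let $\Theta$ be a compact metrizable abelian group, and let $\theta:\mathbb R\to\Theta$ be a continuous homomorphism with dense image. We write (1) as
$$\dot x=g(\theta(t),x), \tag{2}$$
where $g$ and its Jacobian $\nabla g=\partial g/\partial x$ are continuous on $\Theta\times\mathbb R^n$. This is the usual description of almost periodic forcing by its hull. We denote by $\varphi^\vartheta_t(x)$ the solution at time $t$ of $\dot x=g(\vartheta+\theta(t),x)$ that starts from $x$ at time $0$.

**Definition 1.** The forcing is *periodic* if $\Theta=\mathbb R/\mathbb Z$ and $\theta(t)=t \bmod 1$. In that case $\varphi_1^0$ is the *period map*. A solution of period $1$ is *harmonic*, and a solution of period $m\in\mathbb N$ is a *subharmonic of order* $m$.

**Definition 2.** A bounded continuous function on $\mathbb R$ is *almost periodic* if its translates form a precompact set in the uniform norm.

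### B. Weak Contractivity

**Definition 3.** A continuous field $M(\vartheta,x)$ of symmetric positive definite matrices is a *weak contraction metric* for (2) if $\varphi_t^\vartheta(x)$ exists for all $t\ge0$ and
$$D\varphi_t^\vartheta(x)^\top M\big(\vartheta+\theta(t),\varphi_t^\vartheta(x)\big)\,D\varphi_t^\vartheta(x)\preceq M(\vartheta,x)$$
for all $\vartheta$, $x$ and $t\ge0$.

This is the integrated form of $\dot M+M\nabla g+\nabla g^\top M\preceq0$. If $d_\vartheta$ is the Riemannian distance of $M(\vartheta,\cdot)$, it gives the incremental stability estimate
$$d_{\vartheta+\theta(t)}\big(\varphi_t^\vartheta(x),\varphi_t^\vartheta(y)\big)\le d_\vartheta(x,y),\qquad t\ge0. \tag{3}$$

**Assumption 1.** System (2) has a solution that is bounded for $t\ge0$. It also has a weak contraction metric $M$ that is $C^\infty$ in $x$ and satisfies $M\succeq\underline\lambda I$ for some $\underline\lambda>0$.

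The lower bound makes each $d_\vartheta$ proper and compatible with the Euclidean topology [1, Prop. 2]. It also confines shortest paths between points of a bounded set to a fixed compact set, so $d_\vartheta(x,y)$ is jointly continuous in $(\vartheta,x,y)$.

### C. Results from Topology

A manifold is *$p$-acyclic* if it has the homology of a point with coefficients in $\mathbb F_p$. In particular it is nonempty and connected. We write $X^H$ for the fixed set of a group $H$ acting on $X$. Besides textbook facts, we use four published results.

- **(F1)** (Smith; see [20, Ch. III].) If a finite $p$-group acts smoothly on a $p$-acyclic manifold, its fixed set is a $p$-acyclic submanifold.
- **(F2)** (Cheeger and Gromoll [21, Thm. 1.6].) A closed, connected, locally convex subset of a Riemannian manifold is a topological manifold with possibly empty boundary. Its interior as a manifold is a smooth totally geodesic submanifold.
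- **(F3)** (Stallings [22].) A contractible open smooth manifold of dimension $n\ge5$ that is simply connected at infinity is diffeomorphic to $\mathbb R^n$.
- **(F4)** (Oliver [18].) The group $SO(3)$ acts smoothly on the closed ball of dimension $8$ without a fixed point.

**Remark 1.** If a torus $T$ acts smoothly on a $2$-acyclic manifold $X$, then $X^T$ is $2$-acyclic. Indeed, the subgroups $\{t:t^{2^k}=1\}$ have dense union. By (F1) their fixed sets form a decreasing sequence of connected submanifolds, each closed in $X$, and such a sequence is eventually constant.

### D. Reduction to a Compact Group

**Proposition 1.** *Under Assumption 1 there are a contractible smooth submanifold $N\subseteq\mathbb R^n$ without boundary, and a compact Lie group $K$ acting smoothly and faithfully on $N$, with the following properties.*

1. *If $x\in N$ has a finite $K$-orbit, then the solution of (2) with initial state $x$ is almost periodic.*
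2. *If the forcing is periodic, then $K$ is abelian and contains the restriction of the period map to $N$.*

The proof is in Appendix A. The group consists of limits of solution maps along times at which the forcing returns to its initial phase. This part of the argument is classical in the theory of uniformly stable systems [9], [11], [12]; compare also [6]. The Riemannian metric is used to show that the group acts on a manifold.

## III. Periodic Forcing

### A. Existence of Periodic Solutions

**Theorem 1.** *Suppose the forcing is periodic and Assumption 1 holds. Then (2) has a subharmonic solution. If $n\le4$, it has a harmonic solution.*

*Proof.* Take $N$ and $K$ from Proposition 1. The identity component of $K$ is a torus, so it fixes a point $x$ by Remark 1. The period map permutes the finite set $Kx$. Hence the solution through $x$ is subharmonic.

Now let $n\le4$. It suffices to find a point fixed by $K$, and we follow Smith's argument. If $K$ is a finite $2$-group, apply (F1). Otherwise $K$ contains an element of odd prime order $p$. Its fixed set $F$ is $K$-invariant and $p$-acyclic. The normal bundle of $F$ carries a complex structure, so $F$ is orientable and has positive even codimension. Thus $F$ is diffeomorphic to a point, a line or a plane. A compact group acting smoothly on any of these has a fixed point. For the plane, uniformize an invariant metric and take the Euclidean or hyperbolic center of mass of an orbit. ∎

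### B. Failure in Dimension Five

**Theorem 2.** *Let $q_1,q_2,q_3$ be distinct primes, and let $h$ be the rotation*
$$h(z_1,z_2,z_3)=\big(e^{2\pi i/q_1}z_1,\;e^{2\pi i/q_2}z_2,\;e^{2\pi i/q_3}z_3\big)$$
*of the unit sphere $S^5\subset\mathbb C^3$. There is an $h$-invariant open set $U\subset S^5$ diffeomorphic to $\mathbb R^5$. In particular, $\mathbb R^5$ has an orientation-preserving $C^\infty$ diffeomorphism of order $q_1q_2q_3$ without fixed points.*

The proof is in Appendix B. We remove from $S^5$ the intersection of a nested sequence of invariant, simply connected, thickened $2$-complexes, each homologically trivial in the one before. The set fixed by the subgroup of order $q_i$ must be wound $q_i$ times around its predecessor, as in [14]. The difficulty specific to dimension five is that the spheres $\{z_i=0\}$ have codimension two, so general position does not keep $2$-cells away from them. We overcome it by keeping the fundamental group of the free part equal to $\mathbb Z^3$. Coprimality of the winding numbers then lets us represent every two-dimensional homology class by a sphere in the free part.

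The second paragraph of the proof of Theorem 1 applies to any finite cyclic group acting smoothly on $\mathbb R^n$ with $n\le4$. So the dimension in Theorem 2 is minimal.

**Corollary 1.** *For every $n\ge5$ and $m\ge1$ there is a $C^\infty$ periodically forced system on $\mathbb R^n$ that satisfies Assumption 1, has all solutions bounded for $t\ge0$, and has no subharmonic of order at most $m$. In particular it has no harmonic solution.*

*Proof.* Take primes $q_i>m$, and regard $h$ as a diffeomorphism of $\mathbb R^5$. Since $h$ preserves orientation, there is a smooth path of diffeomorphisms $h_t$, $0\le t\le1$, from the identity to $h$, constant near both ends. Extend it by $h_{t+1}=h_t\circ h$, and put $g(t,\cdot)=(\partial_th_t)\circ h_t^{-1}$. This field has period $1$, and its solutions are $t\mapsto h_t(x)$. All of them have period $q_1q_2q_3$. None has integer period $k\le m$, because $h^k$ has no fixed point.

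Choose a smooth function $\psi$ with $\psi I\succeq Dh_t^\top Dh_t$ for $0\le t\le1$. Let $M_0$ be the sum of the pullbacks of $\psi I$ under the distinct powers of $h$, and let $M(t,\cdot)$ be the pushforward of $M_0$ by $h_t$. Then $M$ has period $1$, satisfies $M\succeq I$, and makes all solution maps isometries. For $n>5$, append the equation $\dot y=-y$. ∎

## IV. Almost Periodic Forcing

### A. Existence up to Dimension Seven

An almost periodic solution requires only a finite orbit of $K$, so only the identity component of $K$ matters.

**Proposition 2.** *A compact connected Lie group acting smoothly on a $2$-acyclic manifold without boundary, of dimension at most $7$, has a fixed point.*

The proof is in Appendix C. It uses the method of weight systems of Hsiang [19], which Oliver [18] developed for $SO(3)$. We give it in full because we need arbitrary connected groups and noncompact manifolds.

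**Theorem 3.** *If Assumption 1 holds and $n\le7$, then (2) has an almost periodic solution.*

*Proof.* By Proposition 2 the identity component of $K$ fixes a point of $N$. This point has a finite $K$-orbit, and Proposition 1 applies. ∎

### B. A Forced Gradient Flow without Almost Periodic Solutions

**Theorem 4.** *Let $n\ge8$. There are a smooth, convex, coercive function $f$ and smooth vector fields $g_1,g_2,g_3$ on $\mathbb R^n$ such that the system*
$$\dot x=-\nabla f(x)+\sum_{i=1}^3u_i(t)\,g_i(x) \tag{4}$$
*has the following properties.*

1. *One smooth time-invariant metric, uniformly bounded above and below, is a weak contraction metric for all continuous inputs. In particular there is a constant $l$ such that any two solutions with the same input satisfy $\|x(t)-y(t)\|\le l\,\|x(s)-y(s)\|$ for $t\ge s$.*
2. *For every continuous input, all solutions converge to the compact set $\arg\min f$, uniformly over bounded sets of initial states.*
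3. *For every Liouville number $\omega_2$ there are smooth quasi-periodic inputs with frequencies $(1,\omega_2)$, arbitrarily small in any given $C^m$ norm, for which (4) has no almost periodic solution.*

Properties 1 and 2 give the uniform stability and dissipativity assumed in Bronshtein's conjecture, for every equation in the hull. Property 3 contradicts its conclusion.

The proof is in Appendix D. The fields $g_i$ generate Oliver's action on the set of minimizers. The input is chosen so that the initial state of an almost periodic solution would have to be fixed by all of $SO(3)$.

## V. Conclusion

For systems with a bounded solution and a smooth weak contraction metric bounded below, a harmonic response to periodic forcing is guaranteed exactly when $n\le4$. An almost periodic response to almost periodic forcing is guaranteed exactly when $n\le7$. Two questions are left open. The metric in Corollary 1 is not claimed to be bounded above, and we do not know whether an upper bound changes the first threshold. The positive results use the Riemannian structure, so they do not decide Bronshtein's conjecture for general uniformly stable systems in dimensions $4$ to $7$.

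## Appendix

### A. Proof of Proposition 1

Consider the flow $(\vartheta,x)\mapsto(\vartheta+\theta(t),\varphi_t^\vartheta(x))$. For $Z\subset\Theta\times\mathbb R^n$, write $Z_\vartheta$ for the fiber over $\vartheta$. The $\omega$-limit set of the bounded solution is compact and invariant, and all its fibers are nonempty. By comparison with its orbits, (3) shows that the maps $\varphi_t^\vartheta$, $t\ge0$, are uniformly bounded and uniformly Lipschitz on bounded sets. They therefore form a precompact family for locally uniform convergence.

*Step 1: on a compact invariant set $Z$, equality holds in (3).* Fix $\vartheta$. Choose $t_k\to\infty$ such that $\theta(t_k)\to0$ and $\varphi_{t_k}^{\vartheta-\theta(t_k)}$ converges to a map $c$. This map is non-expansive for $d_\vartheta$. If $x\in Z_\vartheta$, every limit point $x'$ of its past positions at the times $-t_k$ lies in $Z_\vartheta$ and satisfies $c(x')=x$.

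Given distinct $x,y\in Z_\vartheta$, take such points $x',y'$ along a common subsequence. Choose a right inverse $j:Z_\vartheta\to Z_\vartheta$ of $c$ with $j(x)=x'$ and $j(y)=y'$. The map $j$ does not decrease distances, and such a self-map of a compact metric space is an isometry. Thus $d_\vartheta(x',y')=d_\vartheta(x,y)$. The distance between the two solutions is monotone, so it is constant for $t\le0$. Since the fiber and the pair were arbitrary, it is constant for all $t$.

*Step 2: the group.* Let $A$ be the set of initial states of solutions of (2) that exist and are bounded on $\mathbb R$. Let $\mathcal E$ be the set of limits of $\varphi^0_{t_k}$ with $t_k\to\infty$ and $\theta(t_k)\to0$. It is nonempty and compact. The identity $\varphi^0_{s+t}=\varphi_s^{\theta(t)}\circ\varphi_t^0$ and a diagonal argument show that it is closed under composition. Each element of $\mathcal E$ is non-expansive for $d_0$ and maps $\mathbb R^n$ into $A$. By Step 1 it is isometric on $A$.

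A compact semigroup contains an idempotent. Every idempotent $r\in\mathcal E$ is injective on $A$, so it is the identity there. Hence $r$ is a non-expansive retraction of $\mathbb R^n$ onto $A$. For $a\in\mathcal E$, the closure of $\{a^k:k\ge1\}$ also contains an idempotent, which shows that $a|_A$ has an inverse in $K:=\mathcal E|_A$. Thus $K$ is a compact group of isometries of $A$.

For periodic forcing, $\mathcal E$ consists of the limit points of the iterates of $\varphi_1^0$. It is then commutative and contains $\varphi^0_1\circ r$. This gives statement 2, once $K$ is restricted to the set $N$ defined next.

*Step 3: the manifold.* As a retract of $\mathbb R^n$, the set $A$ is closed and contractible. The map $r$ sends a minimizing geodesic between two points of $A$ to a curve in $A$ with the same endpoints and no greater length. Short minimizing geodesics are unique, so $A$ is locally convex.

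Let $N$ be the interior of $A$ given by (F2). It is dense in $A$, homotopy equivalent to $A$, and invariant under homeomorphisms of $A$. Since $N$ is totally geodesic, $K$ preserves its Riemannian distance. By the Myers–Steenrod theorem, $K$ is a Lie group acting smoothly on $N$.

*Step 4: finite orbits.* Suppose $Kx$ is finite. Let $x(t)$ be the solution through $x$, and let $Z$ be the $\omega$-limit set of $(0,x)$. Then $Z_0=Kx$, and this fiber contains $x$. Any pair of points in a fiber of $Z$ can be flowed so as to converge to a pair in $Z_0$. By Step 1 and compactness, there is therefore $\delta>0$ such that distinct points of any fiber have Euclidean distance at least $\delta$.

Fix $\epsilon\in(0,\delta)$ and an invariant metric on $\Theta$. By compactness there is $\eta>0$ such that $\|y-y'\|\ne\epsilon$ whenever $y\in Z_\vartheta$, $y'\in Z_{\vartheta'}$, and $\vartheta,\vartheta'$ are $\eta$-close. Suppose $\theta(\tau),\theta(\tau')$ are $\eta$-close and $\|x(\tau)-x(\tau')\|<\epsilon$. By continuity in $t$,
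$$\|x(t+\tau)-x(t+\tau')\|<\epsilon\qquad\text{for all }t\in\mathbb R.$$
Since $Z$ is compact, the translates of $x(\cdot)$ are totally bounded in the uniform norm. This proves statement 1. ∎

### B. Proof of Theorem 2

Let $\Gamma$ be the group generated by $h$. Then $\Gamma=H_1\times H_2\times H_3$, where $H_i$ has order $q_i$ and rotates only $z_i$. The fixed set of $H_i$ is the $3$-sphere $S_i=\{z_i=0\}$. Homology has integer coefficients unless stated otherwise.

Fix a small $\epsilon>0$, and let $D\subset\mathbb C$ be the closed disc of radius $\epsilon$. Identify the tube $\{|z_i|\le\epsilon\}$ equivariantly with $S_i\times D$, by normalizing the other two coordinates.

Let $W\subset S^5$ be a compact invariant $5$-dimensional submanifold with boundary, possibly with corners. Suppose it meets the three tubes in pairwise disjoint sets $B_i\times D$, where $B_i\subset S_i$ is a compact $3$-manifold. Then
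$$W=E\cup\bigcup_{i=1}^3(B_i\times D),\qquad E=W\cap\{|z_1|,|z_2|,|z_3|\ge\epsilon\},$$
and the pieces are glued along $B_i\times\partial D\subset\partial E$. The group $\Gamma$ acts freely on $E$, and $\Gamma/H_i$ acts freely on $B_i$. The arguments of the nonzero coordinates give maps $E\to\mathbb T^3$ and $B_i\to\mathbb T^2$. We call $W$ *admissible* if, for some $k\ge0$:

- **(a)** $E$ is connected, and $\pi_1(E)\to\pi_1(\mathbb T^3)=\mathbb Z^3$ is an isomorphism;
- **(b)** each $B_i$ is connected, and the image of $H_1(B_i)$ in $H_1(\mathbb T^2)=\mathbb Z^2$ is $q_i^k\mathbb Z^2$.

Admissible sets exist. The map $z\mapsto(|z_1|^2,|z_2|^2,|z_3|^2)$ sends $S^5$ onto a triangle. Let $W_0$ be the preimage of a thin Y-shaped region joining the center to the midpoints of the three sides, shaped to be a product in the tubes. Then $E\simeq\mathbb T^3$ and $B_i\simeq\mathbb T^2$, so (a) and (b) hold with $k=0$.

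**Lemma 1.** *If $W$ is admissible, then $W$ is simply connected and $\pi_2(E)\to H_2(W)$ is onto.*

*Proof.* Let $e_1,e_2,e_3$ be the standard basis of $\pi_1(E)=\mathbb Z^3$. By van Kampen's theorem, attaching $B_i\times D$ adds no generators and kills the meridian $e_i$. So $\pi_1(W)=0$.

By excision, $H_2(W,E)=\mathbb Z^3$, with the three meridian discs as a basis. The boundary map to $H_1(E)$ is an isomorphism. Hence $H_2(E)\to H_2(W)$ is onto. By (a), Hopf's exact sequence reads
$$\pi_2(E)\to H_2(E)\to H_2(\mathbb T^3)=\textstyle\bigwedge^2\mathbb Z^3 .$$
For a loop $\gamma$ in $B_i$, the torus $\gamma\times\partial D\subset E$ bounds in $W$, and its image in $\bigwedge^2\mathbb Z^3$ is $\pm[\gamma]\wedge e_i$. By (b), such tori yield both $q_i^k\,e_i\wedge e_j$ and $q_j^k\,e_i\wedge e_j$ for $i\ne j$. Since $q_i$ and $q_j$ are coprime, their images generate $\bigwedge^2\mathbb Z^3$.

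Given a class in $H_2(W)$, lift it to $H_2(E)$ and subtract such tori until its image in $\bigwedge^2\mathbb Z^3$ vanishes. The result comes from $\pi_2(E)$ and represents the same class in $W$. ∎

The next lemma is the inductive step. Its algebraic part, a transfer from Sylow subgroups, is in the spirit of [14], [17].

**Lemma 2.** *The interior of every admissible $W$ contains an admissible $W'$ which is a regular neighborhood of a $2$-complex and for which $H_2(W')\to H_2(W)$ is zero.*

*Proof.* *Step 1: the new fixed sets.* Let $\Pi=\pi_1(B_i/\Gamma)$, and let $\Pi_0$ be the kernel of $\pi_1(B_i)\to H_1(B_i;\mathbb F_{q_i})$. This kernel is characteristic in $\pi_1(B_i)$, hence normal in $\Pi$. The finite group $\Pi/\Pi_0$ has a normal $q_i$-subgroup with quotient $\Gamma/H_i$, whose order is prime to $q_i$. By the Schur–Zassenhaus theorem this subgroup has a complement.

The preimage $\Pi'\subset\Pi$ of the complement is finitely generated, maps onto $\Gamma/H_i$, and meets $\pi_1(B_i)$ in $\Pi_0$. Embed in the interior of $B_i/\Gamma$ a wedge of circles representing generators of $\Pi'$. Its preimage $\Lambda_i\subset B_i$ is a connected invariant graph whose fundamental group has image $\Pi_0$. Therefore
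$$\operatorname{im}\big(H_1(\Lambda_i)\to H_1(B_i)\big)=q_iH_1(B_i). \tag{5}$$
Let $B_i'\subset\operatorname{int}B_i$ be an invariant regular neighborhood of $\Lambda_i$. It satisfies (b) with $k+1$ in place of $k$.

*Step 2: the $1$-handles.* Put $\bar E=E/\Gamma$. By (a), $\pi_1(\bar E)\cong\pi_1(\mathbb T^3/\Gamma)\cong\mathbb Z^3$, and this group is generated by the three circles $\partial D/H_i$. Let $\bar E_1\subset\bar E$ consist of thin collars of the three connected sets $(B_i'\times\partial D)/\Gamma$, joined by two $1$-handles in the interior of $\bar E$. Then $\pi_1(\bar E_1)\to\pi_1(\bar E)$ is onto. In particular the preimage $E_1\subset E$ is connected. Set
$$Y=E_1\cup\bigcup_{i=1}^3(B_i'\times D).$$
This set is a regular neighborhood of a connected graph $\Lambda$, to which it is equivariantly homotopy equivalent. The graph consists of $\Lambda_1,\Lambda_2,\Lambda_3$ and two free orbits of edges. Since $H_2(Y)=0$ and $H_1(W)=0$, we obtain an exact sequence of $\Gamma$-modules
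$$0\to H_2(W)\to H_2(W,Y)\xrightarrow{\;\partial\;}H_1(Y)\to0. \tag{6}$$

*Step 3: sequence (6) has an equivariant splitting.* Fix $i$, and let $Q$ denote the subgroup of $\Gamma$ of order $q_i$. It acts freely on the cells of $\Lambda$ outside $\Lambda_i$. Thus $C_1(\Lambda,\Lambda_i)\to C_0(\Lambda,\Lambda_i)$ is a surjection of free $\mathbb ZQ$-modules, and its kernel $H_1(\Lambda,\Lambda_i)$ is projective. Since $\Lambda_i$ is connected, it follows that
$$H_1(Y)\cong H_1(\Lambda_i)\oplus H_1(\Lambda,\Lambda_i)$$
as $Q$-modules. The second summand lifts $Q$-equivariantly through $\partial$, because it is projective.

The first summand is free abelian with trivial $Q$-action. Let $\gamma$ be a cycle representing one of its basis elements. By (5), $\gamma=q_i\gamma'+\partial\tau$ for a cycle $\gamma'$ and a $2$-chain $\tau$ in $B_i$. Choose a $2$-chain $\sigma$ in $W$ with $\partial\sigma=\gamma'$. Since $Q$ fixes $B_i$ pointwise, the chain
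$$\tau+\sum_{a\in Q}a\sigma$$
is $Q$-invariant and has boundary $\gamma$. We have thus constructed a $Q$-equivariant right inverse $s_i$ of $\partial$.

The numbers $q_2q_3$, $q_1q_3$, $q_1q_2$ have greatest common divisor $1$. Choose integers $c_i$ with $\sum_ic_i|\Gamma|/q_i=1$, and put
$$s=\sum_{i=1}^3c_i\sum_{a\in\Gamma/H_i}a\,s_i\,a^{-1}.$$
Then $s$ is $\Gamma$-equivariant and $\partial s=\mathrm{id}$.

*Step 4: the $2$-handles.* The group $\mathbb Z^3$ is finitely presented, so the kernel of $\pi_1(\bar E_1)\to\pi_1(\bar E)$ is normally generated by finitely many elements. Represent them by disjoint embedded circles $\bar\alpha_1,\dots,\bar\alpha_m$ in the four-dimensional frontier of $\bar E_1$ in $\bar E$. Each lifts to a circle $\alpha_j\subset E_1$ that bounds a singular disc $\Delta_j$ in $E$.

By (6), the difference $[\Delta_j]-s[\alpha_j]$ lies in $H_2(W)$. By Lemma 1 we can add a singular sphere in $E$ to $\Delta_j$ so that
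$$[\Delta_j]=s[\alpha_j]\quad\text{in }H_2(W,Y). \tag{7}$$

Project the discs to the $5$-manifold $\bar E$. Keeping their boundaries fixed, push their interiors off the collars and, by general position, off the $1$-handles. Since $2+2<5$, a further small perturbation makes them disjoint embedded discs in the interior of $\bar E$. These homotopies lift to $E$, so (7) is preserved.

Thicken the discs to $2$-handles and attach them to $\bar E_1$. Call the result $\bar E'$, let $E'$ be its preimage in $E$, and put $W'=Y\cup E'$. By construction $\pi_1(\bar E')\to\pi_1(\bar E)$ is an isomorphism, so $W'$ satisfies (a). Hence $W'$ is admissible. It lies in the interior of $W$, and it is built from handles of index at most two.

The translates of the discs $\Delta_j$ form a basis of $H_2(W',Y)$. By (7) and the equivariance of $s$, the map $H_2(W',Y)\to H_2(W,Y)$ equals $s\circ\partial$. It therefore vanishes on the image of $H_2(W')$. Since $H_2(W)$ injects into $H_2(W,Y)$, the map $H_2(W')\to H_2(W)$ is zero. ∎

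We can now prove the theorem. Iterating Lemma 2 gives $W_0\supset W_1\supset\cdots$. Put $C=\bigcap_kW_k$ and $U=S^5\setminus C$. The set $U$ is open and invariant.

For $k\ge1$, $W_k$ has the homotopy type of a simply connected $2$-complex. Its reduced cohomology is therefore concentrated in $H^2(W_k)=\operatorname{Hom}(H_2(W_k),\mathbb Z)$, and restriction to $W_{k+1}$ is zero. So $C$ has the Čech cohomology of a point. By Alexander duality, $U$ has the homology of a point.

For $j>k$, $W_j$ is a regular neighborhood of a polyhedron of codimension at least three in the simply connected manifold $\operatorname{int}W_k$. By general position, both $S^5\setminus W_j$ and $\operatorname{int}W_k\setminus W_j$ are connected and simply connected. Taking increasing unions over $j$ shows that the same holds for $U$ and for $\operatorname{int}W_k\setminus C$. Thus $U$ is contractible.

The sets $\operatorname{int}W_k\setminus C$ are the complements in $U$ of the compact sets $S^5\setminus\operatorname{int}W_k$, which exhaust $U$. So $U$ is simply connected at infinity. By (F3), it is diffeomorphic to $\mathbb R^5$. Finally, $h$ preserves orientation, has no fixed point on $S^5$, and has order $q_1q_2q_3$ on every nonempty invariant open set. ∎

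### C. Proof of Proposition 2

Let $X$ be $2$-acyclic with $\dim X\le7$. If a torus $T$ acts on $X$, then $X^T$ is connected by Remark 1. So the representation of $T$ on the tangent space is the same at all points of $X^T$. Its nonzero weights form at most three pairs $\pm\lambda$, counted with multiplicity. If $T$ is a maximal torus of a group acting on $X$, the Weyl group permutes these weights.

**Lemma 3.** *Let $G=SU(2)$ or $SO(3)$ act smoothly on $X$, with maximal torus $T$ and normalizer $N(T)$. Then $X^G\neq\emptyset$. Moreover $X^G=X^{N(T)}$, unless $T$ has two nonzero weights of different absolute value.*

*Proof.* For $SU(2)$, replace $X$ by the fixed set of the center, which is $2$-acyclic and contains $X^T$. So we may assume $G=SO(3)$.

Let $V$ be the diagonal subgroup, of order four. Let $O_1=N(T),O_2,O_3$ be the stabilizers of the three coordinate axes. Each is a copy of $O(2)$ containing $V$, and any two generate $G$. By (F1) and Remark 1, the manifolds $P=X^V$ and $L_i=X^{O_i}\subset P$ are $2$-acyclic.

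At a point of $L_1$, decompose the tangent space of $X$ under $O_1$. Let it contain $a$ trivial lines, $b$ determinant lines, $e$ planes of nonzero even weight, and $o$ planes of odd weight. Restricted to $V$, the trivial character has multiplicity $a+e$, and the three nontrivial characters have multiplicities $b+e$, $o$, $o$.

These multiplicities are constant on the connected set $P$, and the normalizer of $V$ permutes the nontrivial characters transitively. Hence $o=b+e$, and
$$7\ge\dim X=a+b+2e+2o=a+3b+4e.$$
Thus $e\le1$. Note that $e$ is the codimension of $L_i$ in $P$.

If $e=0$, then $L_1=P=L_2$, so $X^G=L_1$.

If $e=1$, then both an even and an odd nonzero weight occur, and we need only find a fixed point. Suppose there is none. Then $L_1,L_2,L_3$ are disjoint connected hypersurfaces, closed in $P$. Since $H_1(P;\mathbb F_2)=0$, each separates $P$ into two sides.

The quarter turn about the first axis acts on $P$ as an involution that fixes $L_1$ and exchanges $L_2$ with $L_3$. It is nontrivial, so it reverses the normal line of $L_1$ and exchanges the two sides. Hence $L_1$ separates $L_2$ from $L_3$. By symmetry, each of the three hypersurfaces separates the other two. But a path from $L_1$ to $L_2$, stopped when it first meets $L_2\cup L_3$, joins two of them and misses the third. This is a contradiction. ∎

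We prove the proposition by induction on $\dim G$. After passing to a finite cover, $G$ is a product of a torus and simply connected simple groups. If a nontrivial factor $H$ has a $2$-acyclic fixed set, the induction hypothesis applies to the action of $G/H$ on $X^H$. By Remark 1, this disposes of the torus factor.

*Simple factors of rank at least two.* Let $H$ be such a factor, with maximal torus $T$ and Weyl group $\mathcal W$. If $T$ has no nonzero weights, then $T$ acts trivially, and so does $H$. Otherwise every $\mathcal W$-orbit of nonzero weights spans the dual of the Lie algebra of $T$, and so contains at least two pairs. The weight pairs therefore form a single orbit of two or three pairs, each with multiplicity one. They have equal length, so no two pairs are proportional.

For a root $\alpha$, let $T_\alpha$ be the identity component of $\ker\alpha$, and let $H_\alpha$ be the associated three-dimensional subgroup. This subgroup commutes with $T_\alpha$, so it acts on the $2$-acyclic manifold $X^{T_\alpha}$. Its maximal torus has fixed set $X^T$ there. It has at most one pair of nonzero weights, because only weights proportional to $\alpha$ remain. By Lemma 3, a point of $X^T$ fixed by the reflection in $\alpha$ is fixed by $H_\alpha$. The groups $H_\alpha$ generate $H$, so
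$$X^H=(X^T)^{\mathcal W}.$$

If there are three pairs, then $X^T$ is a point or a line, and $\mathcal W$ acts on it through a group of order at most two. If there are two pairs, then $\mathcal W$ acts faithfully by signed permutations of two weights, so it is a $2$-group. In both cases $X^H$ is $2$-acyclic by (F1), and the induction applies.

*Factors $SU(2)$.* The set $X^{N(T)}$ is $2$-acyclic. By Lemma 3, we may therefore assume that every factor is $SU(2)$ and has two nonzero weights of different absolute value.

Suppose there are two such factors. The weights $(a,b)$ of the product of their maximal tori are invariant under both sign changes, and each coordinate must take two nonzero absolute values. If no weight has $ab\ne0$, this requires four pairs. If some weight has $ab\ne0$, it accounts for two pairs. At most one pair then remains, and it has a zero coordinate, so that coordinate takes only one nonzero absolute value. Both cases are impossible. Hence $G=SU(2)$, and Lemma 3 gives a fixed point. ∎

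### D. Proof of Theorem 4

We first construct the input, by successive approximations in the style of Anosov and Katok [23]. Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ and $\omega=(1,\omega_2)$.

**Lemma 4.** *Let $\omega_2$ be a Liouville number, $m\in\mathbb N$ and $\delta>0$. There is $u\in C^\infty(\mathbb T^2,\mathfrak{so}(3))$ with $\|u\|_{C^m}\le\delta$ such that the solution of $\dot R=u(t\omega)R$, $R(0)=I$, has the following property. For every $Q\in SO(3)$ there are times $t_k$ with*
$$t_k\omega\to0\ \text{ in }\mathbb T^2,\qquad R(t_k)\to I,\qquad R(2t_k)\to Q.$$

*Proof.* Choose $X_j\in\mathfrak{so}(3)$ such that every element of $SO(3)$ is a subsequential limit of $\exp X_j$. Fix a smooth $\chi:\mathbb R/\mathbb Z\to\mathbb R$ with $\chi(0)=\chi(1/3)=0$ and $\chi(2/3)=1$. For nonzero $k_j\in\mathbb Z^2$, set $B_0=I$, $u_0=0$, and
$$B_j(\vartheta)=B_{j-1}(\vartheta)\exp\big(\chi(k_j\cdot\vartheta)X_j\big),$$
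$$u_j(\vartheta)=u_{j-1}(\vartheta)+(k_j\cdot\omega)\,\chi'(k_j\cdot\vartheta)\,B_{j-1}(\vartheta)X_jB_{j-1}(\vartheta)^{-1}.$$
Then $t\mapsto B_j(t\omega)$ solves $\dot R=u_j(t\omega)R$ with $R(0)=I$.

We choose $k_j$ and times $t_j>0$ inductively. We have $\|u_j-u_{j-1}\|_{C^{m+j}}\le c_j|k_j\cdot\omega|\,|k_j|^{m+j}$, where $c_j$ does not depend on $k_j$. Since $\omega_2$ is Liouville, there are arbitrarily large $k_j$ with
$$\|u_j-u_{j-1}\|_{C^{m+j}}\le2^{-j}\min\big\{\delta,\,(1+t_1+\dots+t_{j-1})^{-1}\big\}.$$

Put $\vartheta_j=k_j/(3|k_j|^2)$, so that $k_j\cdot\vartheta_j=1/3$. Take $k_j$ so large that $|\vartheta_j|<1/j$ and both $B_{j-1}(\vartheta_j)$ and $B_{j-1}(2\vartheta_j)$ are at distance less than $1/j$ from $I$. Then
$$\|B_j(\vartheta_j)-I\|<1/j,\qquad\|B_j(2\vartheta_j)-\exp X_j\|<1/j.$$
The ray $\{t\omega:t>0\}$ is dense in $\mathbb T^2$. Choose $t_j$ so that $t_j\omega$ is within $1/j$ of $0$ and these two inequalities hold with $t_j\omega$ in place of $\vartheta_j$.

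The limit $u=\lim u_j$ is smooth, and $\|u\|_{C^m}\le\delta$. All transition matrices are orthogonal, so variation of constants gives
$$\|R(t)-B_j(t\omega)\|\le t\,\|u-u_j\|_{C^0}\le2^{1-j},\qquad0\le t\le2t_j.$$
It remains to pass to a subsequence along which $\exp X_j\to Q$. ∎

It suffices to prove the theorem for $n=8$. For larger $n$, add $\frac12\|y\|^2$ to $f$, where $y\in\mathbb R^{n-8}$, and use the product metric.

*The system.* Take the action (F4) on the closed unit ball of $\mathbb R^8$. The boundary has an equivariant collar. By uniqueness of collars, after conjugating by a diffeomorphism we may assume that $Q\cdot(\rho y)=\rho\,(Q\cdot y)$ for $\|y\|=1$ and $\rho$ close to $1$. The same formula extends the action smoothly to $\rho>1$. The extended action on $\mathbb R^8$ has no fixed point. Let $g_1,g_2,g_3$ be its generating vector fields for a basis of $\mathfrak{so}(3)$.

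Let $f(x)=F(\|x\|)$, where $F$ is smooth, $F=0$ on $[0,1]$, and $F''>0$ on $(1,\infty)$. Then $f$ is smooth, convex and coercive, and its minimizers form the closed unit ball. Its gradient flow $\psi_t$ fixes this ball pointwise and moves all other points radially by $\dot\rho=-F'(\rho)$. So $\psi_t$ commutes with the action. Identifying the input with an element of $\mathfrak{so}(3)$, the solutions of (4) are
$$x(t)=R(t)\cdot\psi_t(x(0)),\qquad\dot R=uR,\quad R(0)=I. \tag{8}$$
This gives property 2.

*The metric.* Choose an invariant metric $\gamma$ on the unit sphere. Take a smooth metric on $\mathbb R^8$ equal to $d\rho^2+\rho^2\gamma$ for $\rho\ge1$, and average it over $SO(3)$. The result $M$ is invariant and has the same form for $\rho\ge1$. Its matrix is homogeneous of degree zero there, so $\underline\lambda I\preceq M\preceq\overline\lambda I$ on $\mathbb R^8$ for some positive constants.

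Outside the ball, the radial flow satisfies $1<\rho_t\le\rho$ and $0<\partial\rho_t/\partial\rho\le1$. Hence $\psi_t$ does not increase $M$-lengths. Each $R(t)$ acts as an isometry of $M$, so (8) gives property 1 with $l=(\overline\lambda/\underline\lambda)^{1/2}$.

*Absence of almost periodic solutions.* Use the input of Lemma 4, and suppose $x(\cdot)$ is an almost periodic solution. Then $f(x(t))$ is almost periodic and tends to zero, so it vanishes identically. By (8), $x(t)=R(t)\cdot x(0)$.

Fix $Q\in SO(3)$, and take the times $t_k$ of Lemma 4. Since $t_k\omega\to0$ and $x(t_k)\to x(0)$, the translates $x(\cdot+t_k)$ converge to $x(\cdot)$ on compact intervals. They lie in a set that is precompact in the uniform norm, so they converge uniformly on $\mathbb R$. Evaluating at $t=t_k$ gives $x(2t_k)-x(t_k)\to0$, that is, $Q\cdot x(0)=x(0)$. As $Q$ was arbitrary, $x(0)$ is a fixed point of the action, which is impossible. This proves property 3. ∎
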